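\documentclass[12pt,a4paper]{article}

\usepackage{latexsym,enumerate,amsmath,amssymb}

\begin{document}

\title{Nearest neighbors in triangular Gaussian models:\\ An elementary proof and some comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrimination between two Gaussian processes with triangular covariance functions. Ba\'{\i}llo and Cuevas (2008) showed, under explicit conditions, that the likelihood ratio is continuous in the supremum norm, so that the $k$-nearest neighbors ($k$-NN) classifier is consistent. Their proof rests on theorems of Varberg, of J\o rsboe, and of C\'erou and Guyader.

First, we give a short self-contained proof of the full result. The idea is that the two centered distributions become equal when each is multiplied by a suitable bounded, positive and continuous weight. This is checked by integrating by parts and expanding a square. No stochastic calculus, operator theory or limit of finite-dimensional likelihood ratios is involved.

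Second, we compare this argument with the other available proofs.

\

\noindent
{\it Key words and phrases}. Functional data, nearest neighbors, Gaussian measures, triangular covariance, Radon-Nikodym derivative.

\noindent
{\it AMS 2020 subject classification}. Primary 62H30; secondary 60G30, 62R10.
\end{abstract}

\newpage

\noindent
{\bf 1. Introduction}

\

\noindent
{\it 1.1 Some background on nearest neighbors and Gaussian models}

\

Let $X$ be a random element of a separable metric space ${\cal F}$, with distribution $P_X$, and let $Y\in\{0,1\}$ indicate the population from which it was drawn. Write $\mu_i$ for the distribution of $X$ given $Y=i$, and suppose that $p=P\{Y=0\}\in(0,1)$. The best prediction of $Y$ from $X$ is the Bayes rule $g^*={\bf 1}_{\{\eta>1/2\}}$, where $\eta(x)=E(Y|X=x)$. Its error probability is denoted by $L^*$.

Given independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of $(X,Y)$, let $\eta_n(x)$ be the average label of the $k=k_n$ sample points closest to $x$. Ties are broken by index (Remark 4 shows that this convention is immaterial here). The $k$-NN classifier is $g_n={\bf 1}_{\{\eta_n>1/2\}}$. It is {\em weakly consistent} if its error probability $L_n$, conditional on the sample, satisfies $E(L_n)\to L^*$.

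In ${\mathbb R}^d$ this holds for every distribution as soon as $k\to\infty$ and $k/n\to0$ (Stone 1977). In infinite dimension it can fail, and C\'erou and Guyader (2006) gave a sufficient condition in terms of differentiation of measures; see Gy\"orfi et al.\ (2026) for a recent account. Ba\'{\i}llo and Cuevas (2008, Th.~2) verified that condition for Gaussian processes with {\em triangular} covariances, $\Gamma(s,t)=u(\min(s,t))\,v(\max(s,t))$, by showing that $d\mu_0/d\mu_1$ is continuous. The hard part is the existence and form of this derivative, which they take from Varberg (1961) and J\o rsboe (1968). The later paper by Ba\'{\i}llo, Cuevas and Cuesta-Albertos (2011) proceeds in the same way.

\

\noindent
{\it 1.2 The aim and plan of this paper}

\

Our aim is to prove the theorem of Ba\'{\i}llo and Cuevas directly, hard part included. The only fact about Gaussian processes needed in the proof is the expression of their Laplace transform.

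For centered processes one expects $d\mu_0/d\mu_1$ to be proportional to $\exp\{-\frac12\int x^2d\nu\}$ for some measure $\nu$. The obstacle to checking this directly is that $\nu$ is signed, so the candidate is unbounded and it is not clear that it is even integrable. We avoid the question by reweighting {\em both} distributions into a third one, that of a time-changed Ornstein-Uhlenbeck process with a very strong restoring force. Both weights then lie in $(0,1]$, and $d\mu_0/d\mu_1$ is a constant times their quotient.

Section 2 contains a general result on reweighting (Theorem 1), the theorem of Ba\'{\i}llo and Cuevas (Theorem 2) and some remarks. Section 3 gives the origin of the ingredients and a comparison with other proofs.

\

\noindent
{\bf 2. On the likelihood ratio and the consistency of the $k$-NN rule}

\

From now on ${\cal F}=C[a,b]$, $a<b$, with the supremum norm, and ${\cal M}$ is the space of finite signed measures on $[a,b]$. For $x\in{\cal F}$, $\lambda\in{\cal M}$ and a continuous kernel $\Gamma$ on $[a,b]^2$, we put
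$$
\langle x,\lambda\rangle=\int x\,d\lambda,\qquad (\Gamma\lambda)(s)=\int\Gamma(s,t)\,\lambda(dt),
$$
and $x\lambda$ is the measure with density $x$ with respect to $\lambda$.

Let $P_{m,\Gamma}$ be the distribution on ${\cal F}$ of a Gaussian process with continuous mean $m$ and covariance $\Gamma$. Under it $\langle x,\lambda\rangle$ is normal, being a limit of Riemann sums. Hence
\begin{equation}\label{laplace}
\int e^{\langle x,\lambda\rangle}\,dP_{m,\Gamma}(x)=\exp\left\{\langle m,\lambda\rangle+\tfrac12\langle\Gamma\lambda,\lambda\rangle\right\},\qquad\lambda\in{\cal M}.
\end{equation}
Two probability measures on ${\cal F}$ with the same finite Laplace transform are equal, since finitely supported $\lambda$ already determine the finite-dimensional distributions.

\

\noindent
{\it 2.1 On the reweighting of Gaussian measures}

\

Part (a) below is the easiest case of the formula of Cameron and Martin (1944). Part (b) shows that this change of mean also yields a change of covariance.

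\

\noindent
{\sc Theorem 1:} {\em
\begin{enumerate}[{\bf a)}]
\item If $h=\Gamma\kappa$ with $\kappa\in{\cal M}$, then $P_{h,\Gamma}$ has density $\exp\{\langle x,\kappa\rangle-\frac12\langle h,\kappa\rangle\}$ with respect to $P_{0,\Gamma}$.
\item Let $P_{0,\Gamma_0}$ and $P_{0,\Gamma_1}$ be Gaussian distributions on ${\cal F}$. Suppose that a continuous kernel $K$ and two non-negative measures $\nu_0,\nu_1\in{\cal M}$ satisfy
\begin{equation}\label{resolvent}
\Gamma_i(s,t)-K(s,t)=\int\Gamma_i(s,r)K(r,t)\,\nu_i(dr)
\end{equation}
for $s,t\in[a,b]$ and $i=0,1$. Then $P_{0,\Gamma_0}$ has a density with respect to $P_{0,\Gamma_1}$ which is a positive multiple of $\exp\{\frac12\langle x^2,\nu_0-\nu_1\rangle\}$.
\end{enumerate}}

\noindent
{\sc Proof:}
\begin{enumerate}[{\bf a)}]
\item By (\ref{laplace}), the measure with the stated density has Laplace transform
$$
\exp\left\{\tfrac12\langle\Gamma(\lambda+\kappa),\lambda+\kappa\rangle-\tfrac12\langle\Gamma\kappa,\kappa\rangle\right\}
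=\exp\left\{\langle h,\lambda\rangle+\tfrac12\langle\Gamma\lambda,\lambda\rangle\right\},
$$
which is that of $P_{h,\Gamma}$.

\item Put $G_i(x)=\exp\{-\frac12\langle x^2,\nu_i\rangle\}$ and $Z_i=\int G_i\,dP_{0,\Gamma_i}$. Since $\nu_i\ge0$, we have $0<Z_i\le1$. Fix $\lambda\in{\cal M}$ and let $h=K\lambda$. Integrating (\ref{resolvent}) against $\lambda(dt)$ gives $h=\Gamma_i(\lambda-h\nu_i)$. So, by (a),
\begin{align*}
Z_i&=\int G_i(x-h)\,dP_{h,\Gamma_i}(x)\\
&=\int\exp\left\{-\tfrac12\langle(x-h)^2,\nu_i\rangle+\langle x-\tfrac12h,\lambda-h\nu_i\rangle\right\}dP_{0,\Gamma_i}(x)\\
&=e^{-\langle h,\lambda\rangle/2}\int e^{\langle x,\lambda\rangle}\,G_i(x)\,dP_{0,\Gamma_i}(x),
\end{align*}
where the last line uses $\frac12(x-h)^2+(x-\frac12h)h=\frac12x^2$. Thus the probability measure $Z_i^{-1}G_i\,dP_{0,\Gamma_i}$ has Laplace transform $\exp\{\frac12\langle K\lambda,\lambda\rangle\}$, which does not depend on $i$. Therefore
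$$
Z_0^{-1}G_0\,dP_{0,\Gamma_0}=Z_1^{-1}G_1\,dP_{0,\Gamma_1},
$$
and it remains to multiply by $Z_0/G_0$. \hfill$\Box$
\end{enumerate}

\

\noindent
{\it 2.2 On Gaussian processes with triangular covariances}

\

The next statement is Theorem 2 of Ba\'{\i}llo and Cuevas (2008) in its most general form, their part (c). Their part (a) is the case $m_0=m_1=0$, and their part (b) is the case $u_0=u_1$, $v_0=v_1$, $m_1=0$.

\

\noindent
{\sc Theorem 2:} {\em For $i=0,1$, let $\mu_i=P_{m_i,\Gamma_i}$, where
$$
\Gamma_i(s,t)=u_i(\min(s,t))\,v_i(\max(s,t)),
$$
$m_i,u_i,v_i\in C^2[a,b]$, $u_i\ge0$ and $v_i>0$. Suppose that
\begin{enumerate}[(i)]
\item the function $w=v_iu_i'-u_iv_i'$ is the same for $i=0,1$ and is bounded away from zero;
\item either $u_0(a)$ and $u_1(a)$ are both positive, or $u_i(a)=m_i(a)=0$ for $i=0,1$.
\end{enumerate}
Then $\mu_0$ and $\mu_1$ are equivalent, and $d\mu_0/d\mu_1$ has a version which is continuous on all of ${\cal F}$. Moreover, the $k$-NN classifier is weakly consistent whenever $k\to\infty$ and $k/n\to0$.}

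\

\noindent
{\sc Proof:} For $s<t$, the variance of $X(t)/v_i(t)-X(s)/v_i(s)$ under $\mu_i$ is $(u_i/v_i)(t)-(u_i/v_i)(s)$. Hence $w=v_i^2(u_i/v_i)'\ge0$, and by (i) $w$ is a strictly positive $C^1$ function. We first establish a calculus identity, and then use it to check the hypotheses of both parts of Theorem 1.

\vspace{3mm}
\noindent
{\em Step 1: Green's identity.} Let $\Gamma(s,t)=u(\min(s,t))\,v(\max(s,t))$ for any $u,v\in C^2[a,b]$ with $v>0$ and $vu'-uv'=w$. Define the {\em potential} of $\Gamma$ as the measure $\pi=q\,dt+\alpha_a\delta_a+\alpha_b\delta_b$, where
$$
q=\frac{(v'/w)'}{v},\qquad\alpha_a=\frac{u'(a)}{w(a)u(a)},\qquad\alpha_b=-\frac{v'(b)}{w(b)v(b)},
$$
with $\alpha_a=0$ if $u(a)=0$. Let $h$ be continuous and piecewise $C^1$, with $h(a)=0$ if $u(a)=0$. We claim that, for every $t\in[a,b]$,
\begin{equation}\label{green}
h(t)=\int_a^b\frac{h'y'}{w}+\langle hy,\pi\rangle,\qquad\mbox{where } y=\Gamma(t,\cdot).
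\end{equation}
Indeed, $(v'/w)'=qv$, and differentiating $v(u'/w)-u(v'/w)=1$ gives $(u'/w)'=qu$. Now $y=v(t)u$ on $[a,t]$ and $y=u(t)v$ on $[t,b]$, so $h'y'/w+qhy=(hy'/w)'$ on each of these intervals. Therefore
\begin{align*}
\int_a^b\left(\frac{h'y'}{w}+qhy\right)&=v(t)\left[\frac{hu'}{w}\right]_a^t+u(t)\left[\frac{hv'}{w}\right]_t^b\\
&=h(t)-\alpha_ah(a)y(a)-\alpha_bh(b)y(b),
\end{align*}
which is (\ref{green}). We write $\pi_i$ for the potential of $\Gamma_i$.

\vspace{3mm}
\noindent
{\em Step 2: The covariances.} Put $\theta=1$ if $u_0(a)=u_1(a)=0$, and $\theta=0$ otherwise. For $c>0$, let $K$ be the triangular kernel with factors
$$
u=\frac{e^{c\tau}-\theta e^{-c\tau}}{2c},\qquad v=e^{-c\tau},\qquad\mbox{where }\tau(t)=\int_a^tw.
$$
Then $vu'-uv'=w$, and $u(a)=0$ exactly when $\theta=1$. The potential of $K$ is
$$
\pi_K=c^2w\,dt+(1-\theta)c\,\delta_a+c\,\delta_b.
$$
Each $\pi_i$ consists of a bounded density and of masses at the endpoints, with no mass at $a$ if $\theta=1$. So we can fix $c$ so large that $\nu_i=\pi_K-\pi_i\ge0$ for $i=0,1$.

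The functions $y=\Gamma_i(s,\cdot)$ and $z=K(t,\cdot)$ are continuous and piecewise $C^1$, and they vanish at $a$ if $\theta=1$. Apply (\ref{green}) to the kernel $K$ with $h=y$, and to the kernel $\Gamma_i$ with $h=z$:
$$
\Gamma_i(s,t)=\int_a^b\frac{y'z'}{w}+\langle yz,\pi_K\rangle,\qquad
K(s,t)=\int_a^b\frac{y'z'}{w}+\langle yz,\pi_i\rangle.
$$
Subtracting gives (\ref{resolvent}). Thus Theorem 1(b) applies, with $\nu_0-\nu_1=\pi_1-\pi_0$.

\vspace{3mm}
\noindent
{\em Step 3: The means.} Apply (\ref{green}) to $\Gamma_i$ with $h=m_i$, and integrate the first term by parts. This gives $m_i=\Gamma_i\kappa_i$, where
$$
\kappa_i=m_i\pi_i-\left(\frac{m_i'}{w}\right)'dt+\frac{m_i'(b)}{w(b)}\,\delta_b-\frac{m_i'(a)}{w(a)}\,\delta_a\in{\cal M}.
$$
By Theorem 1(a), the density of $\mu_i$ with respect to $P_{0,\Gamma_i}$ is a positive multiple of $e^{\langle x,\kappa_i\rangle}$. Together with Step 2, this shows that $\mu_0$ and $\mu_1$ are equivalent and that, for some constant $A>0$,
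\begin{equation}\label{ratio}
\frac{d\mu_0}{d\mu_1}(x)=R(x):=A\exp\left\{\langle x,\kappa_0-\kappa_1\rangle-\tfrac12\langle x^2,\pi_0-\pi_1\rangle\right\}.
\end{equation}
The measures $\kappa_i$ and $\pi_i$ are finite, so $R$ is continuous in the supremum norm.

\vspace{3mm}
\noindent
{\em Step 4: Consistency.} By Bayes' formula $\eta=(1-p)/(pR+1-p)$, which is continuous. Fix $x$ in the support of $P_X$ and $\epsilon>0$. Take an open ball $B$ centered at $x$ on which $|\eta-\eta(x)|\le\epsilon$, and let $N_n$ be the number of sample points in $B$. Since $N_n/n\to P_X(B)>0$ a.s.\ and $k/n\to0$, we have $P\{N_n<k\}\to0$.

Given $X_1,\ldots,X_n$, the variable $\eta_n(x)$ is an average of $k$ independent Bernoulli variables. Its conditional variance is at most $1/(4k)$, and its conditional mean is within $\epsilon$ of $\eta(x)$ when $N_n\ge k$. Hence
$$
E|\eta_n(x)-\eta(x)|\le\frac1{2\sqrt k}+\epsilon+P\{N_n<k\},
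$$
and so $E|\eta_n(x)-\eta(x)|\to0$. This holds for $P_X$-a.e.\ $x$, because the support has full measure in a separable space. Finally, $1/2$ lies between $\eta_n$ and $\eta$ wherever $g_n\ne g^*$. By dominated convergence,
$$
E(L_n)-L^*=E\int_{\{g_n\ne g^*\}}|2\eta-1|\,dP_X\le2\int E|\eta_n(x)-\eta(x)|\,dP_X(x)\to0.
$$
\hfill$\Box$

\

\noindent
{\sc Remark 1 (On the third kernel).} The subtraction in Step 2 could be made between $\Gamma_0$ and $\Gamma_1$ themselves, with the signed measure $\pi_0-\pi_1$ in the role of $\nu_1$. But the proof of Theorem 1(b) divides by $Z_1$, which would no longer be obviously finite. The only purpose of $K$ is to remove this difficulty, and it leaves no trace in (\ref{ratio}). We did not even need to know that $K$ is a covariance.
\vspace{3mm}

\noindent
{\sc Remark 2 (Two Ornstein-Uhlenbeck processes).} Let $m_i=0$ and $\Gamma_i(s,t)=\sigma_i^2e^{-\beta_i|s-t|}$, with $2\sigma_0^2\beta_0=2\sigma_1^2\beta_1=w>0$. Then $\pi_i=(\beta_i^2\,dt+\beta_i\delta_a+\beta_i\delta_b)/w$, and (\ref{ratio}) becomes the familiar expression
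$$
R(x)=A\exp\left\{\frac{\beta_1-\beta_0}{2w}\left[x^2(a)+x^2(b)+(\beta_0+\beta_1)\int_a^bx^2\right]\right\}.
$$

\noindent
{\sc Remark 3 (A Brownian motion with drift).} On $[0,b]$ take $u_i(t)=t$, $v_i=1$, $m_0(t)=\gamma t$ and $m_1=0$. Then $\pi_i=0$ and $\kappa_0=\gamma\delta_b$, so Theorem 1(a) gives $R(x)=\exp\{\gamma x(b)-\gamma^2b/2\}$. The formula that Ba\'{\i}llo and Cuevas obtain after integrating by parts in their case (b) gives twice this exponent. The extra factor is a slip which does not affect their conclusion.
\vspace{3mm}

\noindent
{\sc Remark 4 (On distance ties).} In Theorem 2 ties have probability zero, so they may be broken in any way. To see this, note that $u_i>0$ on $(a,b]$, as $u_i/v_i$ is strictly increasing. Under $\mu_i$ write $X=V+\xi u_i$, with $\xi=X(b)/u_i(b)$. The variable $\xi$ is normal and non-degenerate. It is uncorrelated with every $V(t)$, hence independent of $V$. Fix $x\in{\cal F}$, with $x(a)=0$ if $\theta=1$, and condition on $y=V-x$, which a.s.\ has the same property.

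Suppose that $\|y+\xi u_i\|_\infty$ takes the same value $r$, necessarily positive, at $\xi_1<\xi_2<\xi_3$. Choose $t$ with $|y(t)+\xi_2u_i(t)|=r$. Then $u_i(t)>0$, since $y$ vanishes wherever $u_i$ does. So $|y(t)+\xi_ju_i(t)|>r$ for $j=1$ or $j=3$, a contradiction. Thus the distribution of $\|X-x\|_\infty$ has no atoms for $P_X$-a.e.\ $x$.

\

\noindent
{\bf 3. Some comparisons with earlier work}

\

\noindent
{\it 3.1 The origin of the ingredients}

\

Taken separately, the tools used above are classical. Identity (\ref{green}) says that a triangular kernel is the Green function of a Sturm-Liouville operator. Equivalently, it is the reproducing property in the Hilbert space of that kernel, a space used by Sacks and Ylvisaker (1966). Equation (\ref{resolvent}) is the usual resolvent identity.

It is also well known that a quadratic exponential weight adds a potential to the inverse covariance of a Gaussian measure. See Le Jan (2011, Ch.~5) for free fields and Pinski et al.\ (2015, Appendix A.3) for Hilbert spaces, where it is proved by finite-dimensional approximation. The closest statement we know for Gaussian Markov processes is in Lu, Stuart and Weber (2017), who identify the covariance of an Ornstein-Uhlenbeck bridge with the inverse of a Schr\"odinger operator.

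The comparison of two Gaussian measures through a third one appears in Shepp (1966), where the third one is Wiener measure. Step 4 is the standard argument for a continuous regression function; see Cover and Hart (1967) and Devroye et al.\ (1996, Th.~2.2).

What we have not found elsewhere is the resulting proof, in which the third measure is chosen to make both weights bounded, so that the change of covariance reduces to one deterministic translation.

\

\noindent
{\it 3.2 Other proofs}

\

We know of three other ways to reach (\ref{ratio}), short of quoting it from Varberg (1961) and J\o rsboe (1968).
\vspace{3mm}

\noindent
{\em Discretization.} One computes likelihood ratios in finite dimension and passes to the limit; see Taillefumier and Touboul (2010) for a version based on Schauder expansions. This requires control of determinants and quadratic forms, and a proof that no mass is lost in the limit.
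\vspace{3mm}

\noindent
{\em Operator theory.} Equivalence follows from a criterion of Feldman-H\'ajek type, and the density is expressed through Fredholm determinants and resolvents, as in Shepp (1966). A computation such as Step 1 is still needed to exhibit a continuous version.
\vspace{3mm}

\noindent
{\em Stochastic calculus.} This is the quickest of the three once its theory is granted. One represents the centered processes as solutions of $dX=(v_i'/v_i)X\,dt+\sqrt w\,dW$, compares the initial distributions, and applies Girsanov's theorem in a form valid for unbounded drifts. The resulting stochastic integral is defined only almost everywhere, and It\^o's formula is used to remove it. Computations of this kind appear in Lu, Stuart and Weber (2017) and, for classification, in Meng and Rei\ss\ (2026).
\vspace{3mm}

Each of these routes needs a limit argument or a substantial theorem to show that the candidate density has total mass one. In Section 2 that step is replaced by the inequality $0<G_i\le1$, and the densities are continuous functionals from the outset. The other routes do give the constant $A$ in closed form. This is useful for plug-in rules, but it plays no part in Theorem 2.

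\

\begin{center}
{\sc References}
\end{center}

\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item Ba\'{\i}llo, A. and Cuevas, A. (2008). Supervised functional classification: A theoretical remark and some comparisons. arXiv preprint, June 2008.

\item Ba\'{\i}llo, A., Cuevas, A. and Cuesta-Albertos, J.A. (2011). Supervised classification for a family of Gaussian functional models. Scandinavian Journal of Statistics 38, 480--498. arXiv:1004.5031.

\item Cameron, R.H. and Martin, W.T. (1944). Transformations of Wiener integrals under translations. Annals of Mathematics 45, 386--396.

\item C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. ESAIM: Probability and Statistics 10, 340--355.

\item Cover, T.M. and Hart, P.E. (1967). Nearest neighbor pattern classification. IEEE Transactions on Information Theory 13, 21--27.

\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). A Probabilistic Theory of Pattern Recognition. Springer.

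\item Gy\"orfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

\item J\o rsboe, O.G. (1968). Equivalence or Singularity of Gaussian Measures on Function Spaces. Various Publications Series 4, Aarhus Universitet.

\item Le Jan, Y. (2011). Markov Paths, Loops and Fields. Springer. arXiv:0808.2303.

\item Lu, Y., Stuart, A.M. and Weber, H. (2017). Gaussian approximations for transition paths in Brownian dynamics. SIAM Journal on Mathematical Analysis 49. arXiv:1604.06594.

\item Meng, S. and Rei\ss, M. (2026). Fast rates for the classification of Ornstein-Uhlenbeck paths. arXiv:2610.39726.

\item Pinski, F., Simpson, G., Stuart, A.M. and Weber, H. (2015). Kullback-Leibler approximation for probability measures on infinite dimensional spaces. SIAM Journal on Mathematical Analysis 47. Appendix numbered as in arXiv:1310.7845.

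\item Sacks, J. and Ylvisaker, N.D. (1966). Designs for regression problems with correlated errors. Annals of Mathematical Statistics 37, 66--89.

\item Shepp, L.A. (1966). Radon-Nikodym derivatives of Gaussian measures. Annals of Mathematical Statistics 37, 321--354.

\item Stone, C.J. (1977). Consistent nonparametric regression. Annals of Statistics 5, 595--645.

\item Taillefumier, T. and Touboul, J. (2010). Multi-resolution Schauder approach to multidimensional Gauss-Markov processes. arXiv:1009.0533.

\item Varberg, D.E. (1961). On equivalence of Gaussian measures. Pacific Journal of Mathematics 11, 751--762.

\end{list}

\end{document}
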